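# Lower bounds for linear fixed step-size computation of generalized Nash equilibria over time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed graph, the proximal ADMM of Yi and Pavel computes a generalized Nash equilibrium of a monotone game with affine equality constraints, using fixed step-sizes. With exact subgame solutions, its error stays within a constant multiple of the initial error, and its best residual after $k$ iterations is $O(k^{-1/2})$. We show that a broad class of algorithms loses both guarantees when one link weight of a triangle varies periodically by an arbitrarily small amount. The class consists of linear time-invariant algorithms with identical coefficients for all players, which communicate through the graph Laplacian and use one subgame or pseudo-gradient per iteration. We require that, on fixed triangles, they solve separable quadratic games with bounded variables and graph-independent limits. For each such algorithm there is $\delta>0$ such that, up to any horizon $K$, some monotone game with $O(\log K)$ constraints forces error $\Omega(k^{\delta})$ and residual $\Omega(k^{\delta-1/2})$. A subclass containing the proximal ADMM diverges exponentially in a game with three scalar decisions. Boundedness cannot be dropped: a linear algorithm with one growing variable keeps both guarantees on uniformly contracting doubly stochastic networks.

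## I. Introduction

When self-interested agents share limited resources, a generalized Nash equilibrium (GNE) is a natural operating point, and one would like to reach it without a coordinator. Yi and Pavel [1] showed that monotonicity is enough for this on a fixed undirected graph. Their algorithms alternate regularized subgames with local updates of multipliers and edge flows. They use fixed step-sizes, and all their variables converge. The proof identifies them with preconditioned proximal point iterations, which never increase a suitable distance to a solution. The extension to switching graphs is posed as an open problem in [1].

Convergence results for time-varying graphs typically use stronger assumptions or vanishing step-sizes. Fixed step-sizes work for strongly convex optimization [2], [3] and for strongly monotone games without coupling constraints [4]. The GNE algorithm of [5] treats cocoercive aggregative games with vanishing relaxation steps, and its authors ask whether fixed ones would suffice.

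Several negative results are also known. Saddle-point dynamics can fail on directed graphs [6], and periodic switching can destroy the linear speedup of stochastic push-pull [7]. Each of these concerns one algorithm. The complexity bounds of [8] cover many algorithms, and they quantify the price of an ill-conditioned network. Closest in spirit is [9], which shows that linear distributed optimization algorithms on fixed graphs must contain a second-order consensus estimator.

We ask whether any redesign within the linear time-invariant framework of [3], [9] can carry the guarantees of [1] over to time-varying graphs. The algorithm may have any finite memory and any fixed number of communication rounds per iteration. It may also be tuned to a known, arbitrarily small range of link weights. The contributions are as follows.

(i) Every such algorithm that is correct on fixed triangles (Assumption 2) and has bounded variables suffers polynomial error growth, and its worst-case residual exponent is strictly worse than $1/2$ (Theorem 1). The hard games have three players and uniformly Lipschitz pseudo-gradients. Their dimension is logarithmic in the horizon.

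(ii) Correct algorithms of *type one*, in which an isolated player has a single conserved quantity, diverge exponentially in one scalar game (Theorem 2). For the proximal ADMM of [1], an intermittent link causes divergence for every choice of step-sizes allowed by its convergence theorem (Theorem 4).

(iii) Both restrictions are needed. A linear algorithm with a second conserved quantity and a linearly growing variable retains the fixed-graph guarantees on uniformly contracting doubly stochastic networks (Theorem 3).

The lower bounds concern equality constraints. They do not apply to protocols that, for example, read the link weights and compensate for them.

Result (ii) uses classical parametric resonance; see [10] for unstable switching between oscillators. Direct sums of slow rotations are a known source of slow convergence [11]. The new step in (i) lets fast rotations pass amplitude to slower ones through the network, with a net gain.

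Section II collects preliminaries, and Section III formulates the game. Section IV defines the algorithms and studies their limiting points. Section V contains the main results, Section VI applies them to an intermittent link, and Section VII concludes.

## II. Notations and preliminaries

*Notations:* $\mathbf 1$ is the all-ones vector, $\otimes$ is the Kronecker product, and $\|x\|_M^2=\langle x,Mx\rangle$. We write $\operatorname{adj}$ for the adjugate and $\dagger$ for the pseudo-inverse. A matrix is Schur if its eigenvalues lie in the open unit disc.

We use standard perturbation theory [12, Ch. II]. If a matrix depends analytically on parameters, so do its simple eigenvalues, their suitably normalized eigenvectors, and the spectral projector of an isolated group of eigenvalues. If the other eigenvalues lie in the open unit disc, the powers of the matrix on the complementary subspace decay geometrically, locally uniformly in the parameters.

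**Lemma 1** ([13]; [14] for infinite families in Hilbert space). *Suppose that the triples $(x_k,g_k,\phi_k)$ satisfy*
$$\phi_l-\phi_k-\langle g_k,x_l-x_k\rangle\ge \tfrac1{2\mathsf L}\|g_l-g_k\|^2\quad\text{for all }k,l.$$
*Then some convex function $\phi$ with $\mathsf L$-Lipschitz gradient has $\phi(x_k)=\phi_k$ and $\nabla\phi(x_k)=g_k$ for all $k$.*

The next lemma, proved in the Appendix, is the form of parametric resonance that we need. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Lemma 2.** *For $i=1,2$, let $\mathcal T_i(\epsilon)$ be a real matrix, analytic in $\epsilon$, with $\mathcal T_i(0)^k\to\mathcal P_i$. Suppose that $\mathcal P_1,\mathcal P_2$ have the same two-dimensional range $\mathcal F$. Suppose also that, in one basis of $\mathcal F$,*
$$\mathcal P_i\mathcal T_i'(0)|_{\mathcal F}=-K_iJ,$$
*where $K_1,K_2$ are symmetric positive definite and not proportional.*

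*Then for every small $\epsilon>0$ there are $n_1,n_2$ such that $\mathcal T_2(\epsilon)^{n_2}\mathcal T_1(\epsilon)^{n_1}$ has a real eigenvalue below $-1$. As $\epsilon\to0$, its unit eigenvector approaches $\mathcal F$ and its modulus tends to $\sqrt{k_1/k_2}$, where $k_1>k_2$ are the eigenvalues of $K_2K_1^{-1}$.*

## III. Game formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a closed convex set $\Omega_i$. Its cost $f_i(x_i,\mathbf x_{-i})$ is convex in $x_i$. The players share $m$ constraints $\sum_iA_ix_i=\sum_ib_i$. Let $\partial F=\prod_i\partial_if_i$, let $\mathfrak F=\partial F+N_{\prod_i\Omega_i}$ include the normal cone, and let $\Lambda=\operatorname{diag}\{A_1,\dots,A_N\}$. A profile $\mathbf x^*$ is a variational GNE if, for some $\lambda^*\in\mathbb R^m$,
$$0\in\mathfrak F(\mathbf x^*)+\Lambda^T(\mathbf 1\otimes\lambda^*),\qquad \textstyle\sum_i(A_ix_i^*-b_i)=0.\tag{1}$$

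**Assumption 1.** $\mathfrak F$ is maximally monotone and (1) has a solution.

We measure the violation of (1) by
$$\operatorname{res}(\mathbf x)=\inf_{\lambda}\operatorname{dist}\big(0,\mathfrak F(\mathbf x)+\Lambda^T(\mathbf 1\otimes\lambda)\big)+\big\|\textstyle\sum_i(A_ix_i-b_i)\big\|.$$
Let $D_0$ be the initial distance of an algorithm's variables from their equilibrium values. The guarantees of interest are
$$\sup_k\|\mathbf x_k-\mathbf x^*\|\le CD_0,\qquad \sum_{k\ge1}\operatorname{res}(\mathbf x_k)^2\le CD_0^2,\tag{2}$$
with $C$ independent of the costs and of the dimension. The second implies $\min_{k\le K}\operatorname{res}(\mathbf x_k)=O(D_0/\sqrt K)$.

The lower bounds use only *test games*. These have $N=3$, $\Omega_i=\mathbb R^m$, the constraint $x_1+x_2+x_3=0$, a continuous monotone pseudo-gradient $F$, and a variational GNE. They satisfy all the assumptions of [1]. On a fixed graph, the averaged-operator argument of [1, Theorems 3–5] gives (2) for test games, when subgames are solved exactly and the step-size matrices are multiples of the identity.

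The network is a triangle in which links $\{1,3\}$ and $\{2,3\}$ have weight $1$, and link $\{1,2\}$ has weight $(\ell-1)/2$. Its Laplacian is
$$L(\ell)=\ell\,v_1v_1^T+3v_2v_2^T,\qquad v_1=\tfrac{1}{\sqrt2}(1,-1,0)^T,\quad v_2=\tfrac1{\sqrt6}(1,1,-2)^T.\tag{3}$$
In algebraic identities we use (3) for all real $\ell$. Let $\mathcal H=\operatorname{span}\{v_1,v_2\}=\mathbf 1^\perp$. Fix an arbitrarily short open interval $\mathcal I$ with $3\in\mathcal I\subset(2,4)$. At iteration $k$ the Laplacian is $L_k=L(\ell_k)$ with $\ell_k\in\mathcal I$.

## IV. Distributed GNE computation algorithms

### A. Linear algorithms

Each player holds $q$ vectors in $\mathbb R^m$, and $\xi_k\in\mathbb R^q\otimes\mathbb R^N\otimes\mathbb R^m$ stacks all of them. A *linear algorithm* is one that acts on test games as
$$\mathbf x_k=\mathsf C(L_k)\xi_k-\tau\mathbf u_k,\qquad \xi_{k+1}=\mathsf T(L_k)\xi_k-\mathsf B(L_k)\mathbf u_k,\qquad \mathbf u_k=F(\mathbf x_k).\tag{4}$$
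Here $\tau\ge0$, and $\mathsf T,\mathsf B,\mathsf C$ are real matrix polynomials of sizes $q\times q$, $q\times1$ and $1\times q$. If $\mathsf T(\ell)=\sum_j\mathsf T^{(j)}\ell^j$, then $\mathsf T(L)=\sum_j\mathsf T^{(j)}\otimes L^j\otimes I_m$, and likewise for $\mathsf B$ and $\mathsf C$.

For $\tau>0$, the profile $\mathbf x_k$ is the unique Nash equilibrium of a proximally regularized subgame. For $\tau=0$, the algorithm evaluates the pseudo-gradient. The coefficients may depend on $\mathcal I$. We call a state *centered* if the players' variables sum to zero.

**Assumption 2.** Let $m=1$ and $F(\mathbf x)=\mu(\mathbf x-g)$, with $0\le\mu\le1$ and $g\in\mathbb R^3$. For every constant $\ell\in\mathcal I$ and every centered $\xi_0$, the sequence $\mathbf x_k$ converges to a variational GNE $\mathbf x^*$. The differences between the players' variables converge to limits that depend only on the game and on $\mathbf x^*$.

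The last requirement lets the algorithm rest at an equilibrium while the weight changes. We call the algorithm *bounded* if $\xi_k$ is bounded in each run of Assumption 2. It is of *type one* if $1$ is an algebraically simple eigenvalue of $\mathsf T(0)$.

**Remark 1.** Consider the proximal ADMM [1, Algorithm 1] on a test game, with exact subgame solutions $\hat{\mathbf x}$. Let $V$ be the incidence matrix, $y=V\mathbf Z$ the net edge flows, and $L=VWV^T$. One iteration reads
$$\begin{aligned}0&=F(\hat{\mathbf x})+R(\hat{\mathbf x}-\mathbf x)+\lambda+H(\mathbf x+y),&\mathbf x^+&=\mathbf x+\rho(\hat{\mathbf x}-\mathbf x),\\ \lambda^+&=\lambda+\rho H(\hat{\mathbf x}+y),& y^+&=y-\rho L\big(\lambda+2H(\hat{\mathbf x}+y)\big).\end{aligned}\tag{5}$$
For $R=rI$, $H=hI$ and $W$ proportional to the link weights, this has the form (4). Under the conditions of [1, Theorem 5], it satisfies Assumption 2 and is bounded. It is of type one, because for $L=0$ and $F=0$ the flow $y$ is constant and the $(x,\lambda)$ block of $\mathsf T(0)-I$ has determinant $\rho^2h/r\neq0$. Tracking-ADMM [15] also has the form (4) and is of type one.

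### B. Limiting points

Define
$$\chi(z,\ell)=\det(zI-\mathsf T(\ell)),\qquad \zeta(z,\ell)=\mathsf C(\ell)\operatorname{adj}(zI-\mathsf T(\ell))\mathsf B(\ell).$$
The feedback $\mathbf u=\beta\mathbf x$ gives the iteration matrix $\mathsf T_\beta=\mathsf T-\frac{\beta}{1+\tau\beta}\mathsf B\mathsf C$. Its characteristic polynomial is $\chi+\frac{\beta}{1+\tau\beta}\zeta$.

**Lemma 3.** *Under Assumption 2, the following hold.*

*(i) There is $\xi^*\in\mathbb R^q$ with $\mathsf T(\ell)\xi^*=\xi^*$ and $\mathsf C(\ell)\xi^*=1$ for all real $\ell$.*

*(ii) For $\ell\in\mathcal I$, the matrix $\mathsf T_1(\ell)$ is Schur, and $\mathsf T(\ell)^k\to\xi^*p(\ell)^T$ for some $p(\ell)$ with $p(\ell)^T\xi^*=1$. Moreover,*
$$\kappa(\ell):=p(\ell)^T\mathsf B(\ell)=\zeta(1,\ell)/\partial_z\chi(1,\ell)>0,$$
*and the eigenvalue of $\mathsf T_\beta(\ell)$ near $1$ is $1-\kappa(\ell)\beta+O(|\beta|^2)$.*

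*(iii) The recursion*
$$x_k=\mathsf C(0)\xi_k-\tau u_k,\quad \xi_{k+1}=\mathsf T(0)\xi_k-\mathsf B(0)u_k,\quad u_k=x_k-1,\quad\xi_0=0\tag{6}$$
*has $x_k\to0$. If the algorithm is bounded, then so is this sequence $\xi_k$.*

**Proof:** For $g\in\mathbb Rv_1$, states of the form $\xi\otimes v_1$ keep that form. They are centered, so they are determined by the differences between players.

Take $\mu=1$ and $g=v_1$. The only variational GNE is $v_1$, so all these runs have one limit $\xi^*\otimes v_1$. Hence $\mathsf T_1(\ell)$ is Schur. At the limit $\mathbf u=0$, which gives (i) on $\mathcal I$. The identities are polynomial, so they hold for all $\ell$.

Taking $\mu=0$ shows that $\mathsf T(\ell)^k$ converges. If $\mathsf T(\ell)\xi=\xi$, then $\xi$ and $(\mathsf C(\ell)\xi)\xi^*$ generate constant runs with the same decision, so they are equal. Thus the limit is a projector onto $\mathbb R\xi^*$, and the eigenvalue $1$ is simple.

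Both expressions for $\kappa$ equal the residue of $\mathsf C(zI-\mathsf T)^{-1}\mathsf B$ at $z=1$. The eigenvalue expansion follows from the characteristic polynomial. Since $\mathsf T_1$ is Schur, $\zeta(1,\ell)\ne0$. Convergence for $g=0$ and small $\mu>0$ excludes $\kappa<0$.

Finally, take $\mu=1$, $g=\mathbf 1$ and $\xi_0=0$. Every player follows (6), and the variational GNE is $0$. $\Box$

## V. Lower bounds and convergence analysis

### A. Bounded algorithms

**Theorem 1.** *Let a linear algorithm satisfy Assumption 2 and be bounded. Then there are a periodic sequence $\ell_k\in\mathcal I$ and constants $c,\delta,m_0>0$ with the following property.*

*For every $K\ge1$ there is a test game with $m\le m_0+\log_2K$, whose pseudo-gradient is strongly monotone and $6$-Lipschitz with $F(0)=0$. Its unique variational GNE is $\mathbf x^*=0$. For some centered initial state with $\|\xi_0\|=1$,*
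$$\|\mathbf x_k-\mathbf x^*\|\ge c\,k^{\delta}\quad\text{and}\quad\operatorname{res}(\mathbf x_k)\ge c\,k^{\delta-1/2}\qquad(1\le k\le K).$$

The equilibrium state is $\xi=0$, so $D_0=1$ and both parts of (2) fail. The error is amplified by a factor exponential in the number of constraints. The modulus of strong monotonicity depends on $K$.

We first show that an impulse in one direction can displace the decisions in an orthogonal direction. We then use such impulses to amplify a cascade of rotations. Finally, we make the impulses part of a monotone game.

Put $e_\pm=(v_1\pm v_2)/\sqrt2$. A *cell* is a pair of coordinates of $\mathbb R^m$, identified with $\mathbb C$. On the centered states $\mathbb C^q\otimes\mathcal H$ of a cell, consider (4) with its last equation replaced by
$$\mathbf u_k=(e_-e_-^T+\beta I)\mathbf x_k+j_ke_-.\tag{7}$$
Here $\beta\in\mathbb C$ is small and $j_k\in\mathbb C$ is an external input. One step has the form
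$$\xi_{k+1}=\mathcal M(\beta,\ell_k)\xi_k+h(\beta,\ell_k)j_k,$$
where $\mathcal M$ and $h$ are analytic in $\beta$ and polynomial in $\ell$. For a word $\mathbf w=(\ell_0,\dots,\ell_{P-1})$, define
$$\begin{aligned}\mathcal M(\beta,\mathbf w)&=\mathcal M(\beta,\ell_{P-1})\cdots\mathcal M(\beta,\ell_0),\\ h(\beta,\mathbf w)&=\mathcal M(\beta,\ell_{P-1})\cdots\mathcal M(\beta,\ell_1)h(\beta,\ell_0).\end{aligned}$$

Let $\varphi_0=\xi^*\otimes e_+$ and $\psi_0=p(3)\otimes e_+$. By Lemma 3(i), every $\mathcal M(0,\ell)$ fixes $\varphi_0$. Along $e_+$ and $e_-$ we have $\mathcal M(\beta,3)=\mathsf T_\beta(3)\oplus\mathsf T_{1+\beta}(3)$. Therefore $\mathcal M(0,3)^k\to\varphi_0\psi_0^T$.

For each $P$, and for $(\beta,\mathbf w)$ near $(0,(3,\dots,3))$, the matrix $\mathcal M(\beta,\mathbf w)$ thus has a simple eigenvalue $\Gamma$ near $1$. Its other eigenvalues lie in a disc of radius less than $1$. Let $\varphi,\psi$ be the right and left eigenvectors for $\Gamma$, normalized by $\psi_0^T\varphi=\psi^T\varphi=1$. At $\beta=0$ we have $\Gamma=1$ and $\varphi=\varphi_0$.

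**Lemma 4.** *Under the hypotheses of Theorem 1, there is $P$ such that $\psi(0,\mathbf w)^Th(0,\mathbf w)\neq0$ for some words $\mathbf w$ of length $P$ arbitrarily close to $(3,\dots,3)$.*

**Proof:** Suppose not, and set $\beta=0$. Near the constant word, $\operatorname{adj}(I-\mathcal M)$ is a multiple of $\varphi\psi^T$. So, for every length, the polynomial
$$\operatorname{adj}\big(I-\mathcal M(0,\mathbf w)\big)\,h(0,\mathbf w)$$
vanishes on an open set, and hence for all real words.

Take any real word $\mathbf w$, append $n$ letters equal to $3$, and let $n\to\infty$. The matrix of the extended word tends to $\mathcal M_\infty=\varphi_0\psi_0^T\mathcal M(0,\mathbf w)$. This is a rank-one projector fixing $\varphi_0$, so $\operatorname{adj}(I-\mathcal M_\infty)=\mathcal M_\infty$. The input vector of the extended word tends to $\varphi_0\psi_0^Th(0,\mathbf w)$. It follows that $\psi_0^Th(0,\mathbf w)=0$ for every real word. By superposition, a cell started at zero has $\psi_0^T\xi_k=0$ for all inputs and all real sequences $\ell_k$.

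A suitable input in (7) produces any prescribed sequence $\mathbf u_k\in\mathbb Re_-$. Prescribe $\mathbf u_0=-e_-$ and $\mathbf u_k=0$ afterwards, and take $\ell_k\equiv0$. With $p=p(3)$, we obtain
$$0=2\psi_0^T\xi_{k+1}=p^T\mathsf T(0)^k\mathsf B(0)-p^T\mathsf T(3)^k\mathsf B(3).$$
Hence $p^T\mathsf T(0)^k\mathsf B(0)=\kappa(3)$ for all $k\geq 0$. In (6), this gives $p^T\xi_k=\kappa(3)\sum_{i<k}(1-x_i)\to\infty$, which contradicts Lemma 3(iii). $\Box$

**Lemma 5.** *Under the hypotheses of Theorem 1, there are $\mathbf w\in\mathcal I^P$, $\gamma\ge1$ and $c_0\in(0,\frac12]$ with the following property. Repeat $\mathbf w$ periodically, and let $\beta=\gamma\omega^2+\mathrm i\omega$ with $\omega>0$ sufficiently small. Let $z_k=e_+^T\mathbf x_k$ along the run that starts at $\varphi$ and has no input. Then*
$$|\psi^Th|\ge c_0,\qquad c_0\le|\Gamma|^t\le1\quad(0\le t\le4/\omega^2),\tag{8}$$
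$$|z_l|\ge\tfrac12,\qquad|z_k-z_l|\ge c_0\omega\quad(0\le l<P,\ k>l).\tag{9}$$

**Proof:** We have $z_{k+P}=\Gamma z_k$, and $z_k=1$ when $\beta=0$. Thus
$$\log(z_{k+1}/z_k)=-\kappa_k(\mathbf w)\beta+O(|\beta|^2)$$
uniformly in $k$. The coefficients $\kappa_k$ are real, $P$-periodic in $k$, and continuous in $\mathbf w$. For the constant word they all equal $\kappa(3)>0$. By Lemma 4, we can fix a nearby word for which all $\kappa_k$ are positive and $\psi^Th\ne0$ at $\beta=0$. Continuity gives the first bounds in (8) and (9).

Choose $\gamma$ large and then $\omega$ small. For some constants $c,C>0$, every $\log(z_{k+1}/z_k)$ then has real part in $[-C\omega^2,-\omega^2]$ and imaginary part in $[-C\omega,-c\omega]$. The real parts give the bounds on $|\Gamma|^t$.

If $C(k-l)\omega\le1$, the angle between $z_k$ and $z_l$ lies in $[c\omega,1]$. Otherwise $|z_k/z_l|\le e^{-\omega/C}$. In both cases $|1-z_k/z_l|$ is at least a constant multiple of $\omega$. $\Box$

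**Proof of Theorem 1:** Use the periodic sequence and the constants of Lemma 5.

*Step 1: a cascade of cells.* Fix an integer $n$ with $\sqrt n\ge11c_0^{-3}$, and put
$$\omega_s=2^{-s},\qquad\beta_s=\gamma\omega_s^2+\mathrm i\omega_s,\qquad E_s=2^{s/n},\qquad\eta_s=\tfrac{c_0}{16}E_s4^{-s}.$$
The sequence $\eta_s$ is decreasing. Take one cell with parameter $\beta_s$ for each $s\ge s_0$, where $s_0$ is large and will be fixed in Step 2. Cells $s<s_0+n$ start at $c_0^{-1}E_s\varphi_s$. All other cells start at zero.

Inputs are applied only at the times $tP$. The amplitude $a_t^s=\psi_s^T\xi^s_{tP}$ of cell $s$ then obeys
$$a^s_{t+1}=\Gamma_sa^s_t+(\psi_s^Th_s)\,j^s_{tP}.\tag{10}$$
For $r\ge s_0$, let *window $r$* consist of the periods $4^r\le t<4^{r+1}$. In each of these periods, give each of the cells $r+1,\dots,r+n$ an input of modulus $\eta_r/\sqrt n$. Choose its phase so that the two terms in (10) are aligned. There are no other inputs. The vector $\mathbf j_k$ of all inputs has norm at most $\eta_r$ in window $r$.

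We claim that $|a_t^s|\ge E_s$ throughout window $s$. For $s<s_0+n$, this holds for all $t<4^{s+1}$ by (8). For larger $s$, we add the contributions of the preceding $n$ windows, using (8) and $E_{s-n}=E_s/2$:
$$|a^s_t|\ge c_0^2\sum_{r=s-n}^{s-1}\frac{3\cdot4^r\eta_r}{\sqrt n}\ge\frac{3c_0^3\sqrt n}{32}E_s\ge E_s.$$

*Step 2: the iterates are well separated.* For a time $l$, let $s=s(l)$ be the window containing it, with $s=s_0$ before the first window. Let $t=\lfloor l/P\rfloor$. Cell $s$ receives no input from period $t$ on, and its earlier inputs have modulus at most $\eta_{s-n}\le4^nE_s\omega_s^2$.

The component of its state complementary to $\varphi_s$ starts at zero and obeys a uniformly stable recursion. Therefore
$$e_+^T\mathbf x_k^s=a_t^s\,z^s_{k-tP}+O(4^nE_s\omega_s^2)\qquad(k\ge tP),$$
with a constant independent of $s$, $t$ and $k$. By (9), we can fix $s_0$ so large that
$$|e_+^T\mathbf x_l^s|\ge\tfrac14E_s,\qquad|e_+^T(\mathbf x_k^s-\mathbf x_l^s)|\ge\tfrac12c_0\omega_sE_s\quad(k>l).\tag{11}$$
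We also require $\gamma\omega_{s_0}\le\frac12$.

Given $K$, keep only the cells $s_0,\dots,s(K)+n$. The others are zero up to time $K$. This leaves $m\le\log_2K+2n+2$ real coordinates.

Define operators $M$ and $S$ that act on the decisions $\mathbb C^3$ of cell $s$ as
$$M=e_-e_-^T+\gamma\omega_s^2I,\qquad S=\mathrm i\omega_s(I-\mathbf 1\mathbf 1^T).$$
For the real inner product, $M$ is symmetric positive definite with $\|M\|\le2$, and $S$ is skew-symmetric with $\|S\|\le1$. The diagonal of $S$ is zero, and $S$ multiplies centered decisions by $\mathrm i\omega_s$. Hence (7), taken over all cells, reads
$$\mathbf u_k=(S+M)\mathbf x_k+e_-\otimes\mathbf j_k.$$

Add an index $\infty$ with $\mathbf x_\infty=0$ and $\mathbf j_\infty=0$. For distinct $k,l\in\{0,\dots,K,\infty\}$, put $s=s(\min\{k,l\})$. Then (11) gives
$$D_{kl}:=\|\mathbf x_k-\mathbf x_l\|_M\ge\tfrac12c_0\omega_s^2E_s=8\eta_s\ge8\max\{\|\mathbf j_k\|,\|\mathbf j_l\|\}.\tag{12}$$

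*Step 3: a monotone game that generates the inputs.* Set
$$\phi_k=\tfrac14\|\mathbf x_k\|_M^2,\qquad g_k=\tfrac12M\mathbf x_k+e_-\otimes\mathbf j_k.$$
Since $M\succeq e_-e_-^T$ on each cell, we have $|\langle e_-\otimes\mathbf j_k,\mathbf y\rangle|\le\|\mathbf j_k\|\,\|\mathbf y\|_M$ for every $\mathbf y$. By (12),
$$\phi_l-\phi_k-\langle g_k,\mathbf x_l-\mathbf x_k\rangle\ge\tfrac14D_{kl}^2-\|\mathbf j_k\|D_{kl}\ge\tfrac18D_{kl}^2,$$
$$\|g_k-g_l\|\le\big(\tfrac{\sqrt2}{2}+\tfrac14\big)D_{kl}\le D_{kl}.$$
Lemma 1 provides a convex function $\phi$ with $4$-Lipschitz gradient such that $\nabla\phi(\mathbf x_k)=g_k$ and $\nabla\phi(0)=0$. Define the costs
$$f_i(\mathbf x)=\phi(\mathbf x)+\tfrac14\|\mathbf x\|_M^2+\langle x_i,(S\mathbf x)_i\rangle.$$
Because $(S\mathbf x)_i$ does not depend on $x_i$, each $f_i$ is convex in $x_i$, and the pseudo-gradient is $F=\nabla\phi+\frac12M+S$. This map is strongly monotone and $6$-Lipschitz. It satisfies $F(0)=0$ and $F(\mathbf x_k)=\mathbf u_k$ for $k\le K$. Since (4) determines its iterates uniquely, the algorithm follows the constructed run on this game.

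*Step 4: the bounds.* Let $s=s(k)$. By (11), $\|\mathbf x_k\|\ge E_s/4$. Since $e_+$ is orthogonal to $\mathbf 1$ and to $e_-$,
$$\operatorname{res}(\mathbf x_k)\ge|e_+^T\mathbf u_k^s|=|\beta_s|\,|e_+^T\mathbf x_k^s|\ge\omega_sE_s/4.$$
For $k\ge1$, the ratio $4^{s(k)}/k$ lies between two positive constants. This gives both bounds with $\delta=1/(2n)$.

Finally, $\|\xi_0\|$ does not depend on $K$, and (12) is homogeneous. We may therefore rescale all states and inputs before Step 3 so that $\|\xi_0\|=1$. $\Box$

**Remark 2.** Keep all the cells and apply Lemma 1 in Hilbert space. This gives a single Lipschitz monotone game with countably many constraints and a unique variational GNE, on which $\|\mathbf x_k\|\to\infty$. Theorem 1 does not assert divergence in a fixed finite dimension.

**Remark 3.** The varying weight can be replaced by links of equal weight that switch on and off in a larger network. The conditions on $\mathbf w$ are open, so we may take the weights $w_k=(\ell_k-1)/2$ rational, with common denominator $d$. Replace each player by a group of $2d$ players. Join groups 1 and 2 by a $dw_k$-regular bipartite graph, and the other two pairs of groups by $d$-regular ones. Give every link weight $1/d$, and give each member of group $i$ the cost $2d\,f_i$ evaluated at the group means. States that are constant within groups then evolve exactly as on the triangle.

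### B. Algorithms of type one

Consider the test game with $m=1$ and, with indices modulo $3$,
$$f_i(\mathbf x)=\tfrac{\epsilon}{\sqrt3}\,x_i(x_{i-1}-x_{i+1}),\qquad\epsilon>0.\tag{13}$$
Its pseudo-gradient is $\epsilon(v_2v_1^T-v_1v_2^T)$, which acts on $\mathcal H$ as $\epsilon J$. Its only variational GNE is $0$.

**Theorem 2.** *Let a linear algorithm of type one satisfy Assumption 2. For every small $\epsilon>0$, there are a periodic two-valued sequence $\ell_k\in\mathcal I$ and a centered initial state such that, in game (13), $\|\mathbf x_k\|$ grows geometrically along the multiples of the period.*

**Proof:** Let $X,U$ be the $z$-transforms of $x_k,u_k$ in (6). They satisfy
$$X(z)=-\Big(\tau+\frac{\zeta(z,0)}{\chi(z,0)}\Big)U(z).$$
As $z\downarrow1$, we have $(z-1)X\to0$ and $(z-1)U\to-1$. Hence $\zeta(z,0)/\chi(z,0)\to-\tau$. Since $\chi(1,0)=0$, it follows that $\zeta(1,0)=0$.

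Suppose that $\kappa$ were constant on $\mathcal I$. The polynomial identity $\zeta(1,\ell)=\kappa\,\partial_z\chi(1,\ell)$ would then give $\partial_z\chi(1,0)=0$, which is impossible for type one. So some $\ell\in\mathcal I$ has $\kappa(\ell)\neq\kappa(3)$.

On centered states, the iteration matrix for (13) is $\mathsf T(L)-\epsilon\mathsf B(L)J\mathsf C(L)+O(\epsilon^2)$. By Lemma 3, the graphs $L(3)$ and $L(\ell)$ meet the hypotheses of Lemma 2 with
$$\mathcal F=\xi^*\otimes\mathcal H,\qquad K_1=\kappa(3)I,\qquad K_2=\operatorname{diag}\{\kappa(\ell),\kappa(3)\}.$$
Start at the resulting eigenvector. For small $\epsilon$ it is close to $\mathcal F$, so $\mathbf x_0\ne0$. Each period multiplies this decision by a number below $-1$. $\Box$

### C. An algorithm with a growing variable

The proof of Lemma 4 suggests a remedy: let one variable accumulate the multiplier. We add such a variable $\theta_i$ to the constraint tracking of [15], which gives a cascade of consensus filters as in [16]. Below, $W_k$ is the mixing matrix at iteration $k$, acting as $W_k\otimes I_m$.

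**Algorithm 1.** Choose $\alpha,\tau>0$ and initial values with $\sum_id_{i,0}=\sum_i(A_ix_{i,0}-b_i)$.

*Step 1, multipliers:*
$$\theta_{k+1}=W_k\theta_k+\nu_k+\alpha d_k,\qquad\lambda_k=\theta_{k+1}-\theta_k.$$

*Step 2, regularized subgame:*
$$\mathbf x_{k+1}=(\mathrm{Id}+\tau\mathfrak F)^{-1}(\mathbf x_k-\tau\Lambda^T\lambda_k).$$

*Step 3, tracking:*
$$d_{k+1}=W_kd_k+\Lambda(\mathbf x_{k+1}-\mathbf x_k),\qquad\nu_{k+1}=W_k\nu_k+\alpha d_{k+1}.$$

**Theorem 3.** *Suppose that Assumption 1 holds. Let every $W_k$ be doubly stochastic with $\|W_k-\frac1N\mathbf 1\mathbf 1^T\|\le\sigma<1$, and let $8\alpha\tau\|\Lambda\|^2\le(1-\sigma)^3$. Then $\mathbf x_k$ and all the local multipliers converge to a common solution of (1). For every solution $(\mathbf x^*,\lambda^*)$, the estimates (2) hold with*
$$D_0=\|(\mathbf x_0-\mathbf x^*,\ d_0,\ \nu_0-\mathbf 1\otimes\lambda^*,\ \theta_0)\|,$$
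*and with $C$ depending only on $\alpha,\tau,\sigma,\|\Lambda\|$ and $N$.*

The proof is in the Appendix.

**Remark 4.** On the triangle, take $W_k=I-L_k/3$ and $\sigma=1/3$. Algorithm 1 then has the form (4), and the proof of Theorem 3 shows that it satisfies Assumption 2. An isolated player with zero cost conserves both $d_i-x_i$ and $x_i+\tau\theta_i$, so the algorithm is not of type one. Also, $\theta_{i,k}/k$ tends to the equilibrium multiplier, so the algorithm is not bounded. Hence boundedness cannot be removed from Theorem 1, nor type one from Theorem 2.

## VI. Application to an intermittent link

For the proximal ADMM of [1], we can allow different step-sizes for different players and a real change of topology. While a link is absent, its endpoints keep the last value of its edge variable. The iteration is then (5), with $L$ formed from the links that are present.

**Theorem 4.** *Consider (5) on the triangle. Let $\rho\in[1,2)$, and let $R,H,W$ be any positive diagonal matrices satisfying the conditions $R\succ H$ and $W^{-1}\succ V^THV$ of [1, Theorem 5]. For every small $\epsilon>0$, there are a periodic on–off schedule of link $\{1,2\}$ and an initial point such that the decisions in game (13) grow geometrically along the multiples of the period.*

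**Proof:** Let $L_1$ and $L_2$ be the Laplacians of the triangle and of the path. Both graphs are connected, and both satisfy the step-size conditions. For $\epsilon=0$, [1, Theorem 5] shows that on either graph, every state $(\mathbf x,\lambda,y)$ with $y\in\mathcal H$ converges to a point of the fixed space
$$\mathcal F=\{(\mathbf x,0,-\mathbf x):\mathbf x\in\mathcal H\}.$$

Let $\Pi_{\mathcal H}$ be the orthogonal projector onto $\mathcal H$, and define
$$\Psi_i(\mathbf x,\lambda,y)=\Pi_{\mathcal H}\big((R-H)\mathbf x-\lambda\big)-L_i^\dagger y.$$
Substituting (5) shows that one iteration on graph $i$ changes $\Psi_i$ by $-\rho F(\hat{\mathbf x})$. In particular, $\Psi_i\mathcal P_i=\Psi_i$ for the limiting projector $\mathcal P_i$ at $\epsilon=0$.

On $\mathcal F$ we have $\Psi_i=M_i\mathbf x$, where $M_i=\Pi_{\mathcal H}(R-H)\Pi_{\mathcal H}+L_i^\dagger$ is positive definite on $\mathcal H$. Differentiating in $\epsilon$ gives $\mathcal P_i\mathcal T_i'(0)|_{\mathcal F}=-\rho M_i^{-1}J$.

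The difference $M_1-M_2=L_1^\dagger(L_2-L_1)L_2^\dagger$ has rank one, so $M_1$ and $M_2$ are not proportional. Lemma 2 gives an unstable eigenvector close to $\mathcal F$, whose decision component is therefore nonzero. $\Box$

For $R=rI$, $H=hI$ and $W=wI$, the growth factor per period tends to
$$\sqrt{\frac{r-h+1/w}{r-h+1/(3w)}}$$
as $\epsilon\to0$. The values $r=6$ and $h=w=0.3$ lie in the ranges used for the task allocation example of [1]. They give a factor of about $1.15$.

## VII. Conclusions

Among linear algorithms satisfying Assumption 2, bounded variables are incompatible with the fixed-graph guarantees (2) once a single link weight is allowed to vary. The error can grow polynomially, and the residual exponent falls strictly below $1/2$. Algorithms of type one, including the proximal ADMM of [1], can diverge exponentially. One linearly growing variable per constraint and player restores the guarantees.

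We have not determined the best exponent $\delta$ for a given algorithm. We also leave open whether some bounded linear algorithm converges, without uniform estimates, in every finite-dimensional monotone game over time-varying graphs.

## Appendix

**Proof of Lemma 2:** Drop the index $i$, and let $\mathcal P_\epsilon=\mathcal P+O(\epsilon)$ be the spectral projector for the eigenvalues of $\mathcal T(\epsilon)$ near $1$. The matrix $\mathcal T(0)-I$ annihilates $\mathcal P$ on both sides, so $\mathcal P_\epsilon(\mathcal T(0)-I)\mathcal P_\epsilon=O(\epsilon^2)$. Hence
$$\mathcal T(\epsilon)^k\mathcal P_\epsilon=\big(I+\epsilon\mathcal P\mathcal T'(0)\mathcal P+O(\epsilon^2)\big)^k\mathcal P_\epsilon.$$
The complementary part of $\mathcal T(\epsilon)^k$ decays geometrically, uniformly for small $\epsilon$. Thus, for every $t>0$,
$$\mathcal T(\epsilon)^{\lfloor t/\epsilon\rfloor}\to\exp\big(t\,\mathcal P\mathcal T'(0)\mathcal P\big)\mathcal P\qquad(\epsilon\downarrow0).$$

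Take $t_i=\pi/(2\sqrt{\det K_i})$ and $n_i=\lfloor t_i/\epsilon\rfloor$. The identity $JK_iJ=-(\det K_i)K_i^{-1}$ gives $e^{-t_iK_iJ}=-K_iJ/\sqrt{\det K_i}$. Therefore the limit of $\mathcal T_2(\epsilon)^{n_2}\mathcal T_1(\epsilon)^{n_1}$ maps into $\mathcal F$, and on $\mathcal F$ it equals
$$-\sqrt{\det K_1/\det K_2}\;K_2K_1^{-1}.$$
This matrix has the simple eigenvalue $-\sqrt{k_1/k_2}<-1$. A simple real eigenvalue and its eigenvector persist under small real perturbations. $\Box$

**Proof of Theorem 3:** Let $\Pi=\frac1N\mathbf 1\mathbf 1^T\otimes I_m$, and write $\bar v=\Pi v$ and $v^\perp=v-\bar v$. Fix a solution of (1), and put $\boldsymbol\lambda^*=\mathbf 1\otimes\lambda^*$ and $\Delta_k=\mathbf x_{k+1}-\mathbf x_k$. Averaging the updates gives
$$\bar d_k=\Pi\Lambda(\mathbf x_k-\mathbf x^*),\qquad\bar\nu_{k+1}=\bar\nu_k+\alpha\bar d_{k+1},$$
$$\lambda_k=\bar\nu_{k+1}-\alpha\Pi\Lambda\Delta_k+\theta^\perp_{k+1}-\theta^\perp_k.\tag{14}$$

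Let $\|\cdot\|_{[K]}$ be the $\ell^2$ norm over the times $0,\dots,K$, and let
$$U_K^2=\|\mathbf x_K-\mathbf x^*\|^2+\sum_{k<K}\|\Delta_k\|^2.$$
Each $W_k$ contracts disagreements by the factor $\sigma$. Young's convolution inequality therefore yields
$$\begin{aligned}(1-\sigma)\|d^\perp\|_{[K]}&\le D_0+\|\Lambda\|U_K,\\(1-\sigma)\|\nu^\perp\|_{[K]}&\le D_0+\alpha\|d^\perp\|_{[K]},\\(1-\sigma)\|\theta^\perp\|_{[K]}&\le D_0+\|\nu^\perp\|_{[K]}+\alpha\|d^\perp\|_{[K]}.\end{aligned}\tag{15}$$
Together with the step-size condition, these give
$$\|\Lambda\|\,\|\theta^\perp\|_{[K]}\le CD_0+U_K/(4\tau).\tag{16}$$

Let $G=\tau^{-1}I-\alpha\Lambda^T\Pi\Lambda$, so that $G\succeq\frac7{8\tau}I$. Define
$$\mathcal V_k=\tfrac12\|\mathbf x_k-\mathbf x^*\|_G^2+\tfrac1{2\alpha}\|\bar\nu_k-\boldsymbol\lambda^*\|^2+\langle\Lambda(\mathbf x_k-\mathbf x^*),\theta_k^\perp\rangle.$$
Monotonicity of $\mathfrak F$ gives
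$$\langle\mathbf x_{k+1}-\mathbf x^*,\ \tau^{-1}\Delta_k+\Lambda^T(\lambda_k-\boldsymbol\lambda^*)\rangle\le0.$$
After substituting (14), this becomes
$$\mathcal V_{k+1}-\mathcal V_k+\tfrac12\|\Delta_k\|_G^2+\tfrac\alpha2\|\bar d_{k+1}\|^2\le\langle\Lambda\Delta_k,\theta_k^\perp\rangle.\tag{17}$$

Sum (17) over $k<K$. By the Cauchy–Schwarz inequality, the right-hand sides and the cross term in $\mathcal V_K$ together have magnitude at most $\|\Lambda\|\,\|\theta^\perp\|_{[K]}U_K$. Using (16), we obtain
$$\tfrac3{16\tau}U_K^2+\tfrac1{2\alpha}\|\bar\nu_K-\boldsymbol\lambda^*\|^2+\tfrac\alpha2\sum_{k=1}^K\|\bar d_k\|^2\le CD_0^2+CD_0U_K.$$
So each term on the left is $O(D_0^2)$, uniformly in $K$. By (15), the sequences $d^\perp,\nu^\perp,\theta^\perp$ have $\ell^2$ norm $O(D_0)$. The estimates (2) now follow from
$$\operatorname{res}(\mathbf x_{k+1})\le\tau^{-1}\|\Delta_k\|+\|\Lambda\|\,\|\theta^\perp_{k+1}-\theta^\perp_k\|+\sqrt N\|\bar d_{k+1}\|.$$

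It remains to prove convergence. The right side of (17) is summable and $\mathcal V_k$ is bounded, so $\mathcal V_k$ converges. Its cross term tends to zero. The sequence $(\mathbf x_k,\bar\nu_k)$ is bounded, while $\Delta_k$, $\bar d_k$ and $\lambda_k-\bar\nu_k$ tend to zero. Since $\mathfrak F$ has a closed graph, every cluster point solves (1). Taking a cluster point as the reference solution gives $\mathcal V_k\to0$, so the whole sequence converges to it. $\Box$
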